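\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\Tor}{\mathbb T}
\newcommand{\cB}{\mathcal B}
\newcommand{\cD}{\mathcal D}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ind}[1]{\mathbf 1\{#1\}}
\DeclareMathOperator{\sgn}{sign}

\title{Benign Overfitting without Moments for High-Dimensional Locally Stationary Time Series, Concentration and a Sharp Dimension Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

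\begin{document}
\maketitle

\begin{abstract}
Least squares is usually abandoned when the noise has no variance. We show that irrelevant covariates can make it robust. The setting is the additive kernel class of Wang, Alaya, Bouzebda and Liu, whose atoms are centred at the observations. We add a time-varying intercept, penalize by the Lasso plus a symmetrized total variation, and take the penalty level so small that the estimator interpolates. The data are locally stationary and $\beta$-mixing, with independent covariates and symmetric noise of any tail index $\alpha\in(0,2)$. For components of smoothness $s\in[1,2]$, the out-of-sample risk attains the Gaussian minimax rate $T^{-s/(s+1)}$, up to logarithms, once the number of covariates reaches $T^{2/\alpha+(s-1)/(s+1)}$. The exponent is sharp: below it, no interpolant in the class with polynomially bounded coefficients attains that rate. In particular, a minimum-norm interpolant can be rate optimal under Cauchy noise, in a setting where the Lasso alone is inconsistent at every penalty level.
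\end{abstract}

\section{Introduction}

Penalized least squares is the basic tool of sparse learning, and heavy tails are its best known weakness. For locally stationary time series (LSTS), \citet{Wang} minimize the square loss over an additive class with one kernel bump for each observation $r$ and each covariate $j$, centred at $(r/T,X_r^j)$. They penalize either the $\ell_1$ norm of the coefficients or their weighted total variation (TV) along $j$. Under regularly varying noise, their oracle inequalities ask for a tail index above $3$ and a sample size polynomial in the number $d$ of covariates. Dimension and heavy tails thus appear as two difficulties that compound.

Centring the bumps at the data has a side effect. The $d$ bumps attached to observation $r$ all peak at that observation, whereas few of them are active at an independent point. Their average is therefore close to a spike. The coefficients of this spike have $\ell_1$ norm one and total variation zero. An outlier can be stored in a spike at a price linear in its size, and it is then almost invisible at new points.

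This suggests a question. \emph{Can irrelevant covariates make least squares over this class robust, and how many are needed?} We show that they can, for every positive tail index, and we find the required number up to logarithms.

\paragraph{Related works.}
Time-varying additive regression for LSTS was studied by \citet{Vogt}. \citet{HW} and \citet{KP} give moment conditions under which nonparametric least squares keeps its Gaussian rate; their conditions require at least two moments. For heavier tails one normally changes the loss, as \citet{HM} do for time series. An equivalent device is to add one $\ell_1$-penalized parameter per observation \citep{SO,MG}. We show that such parameters are already present in the class, approximately.

Interpolation can be consistent \citep{BLLT} and even rate optimal \citep{BRT,Haas}. These estimators are linear in the responses, and the analyses assume a finite variance. Recent results for non-Euclidean norms \citep{BS,ALSS} also assume at least a finite variance. \citet{CLV} allow arbitrary noise, but their bounds contain its empirical second moment, which diverges here. \citet{Werner} reports simulations in which overparameterization reduces the effect of outliers. We know of no earlier consistency result for a minimum-norm interpolant under noise without a mean.

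Several known ideas enter the proofs. High-dimensional kernel matrices contain a multiple of the identity \citep{EK}, and uninformative features induce an implicit loss \citep{Shamir}. Our treatment of the absolute loss follows the contraction approach of \citet{BC}. Our lower bound is a heavy-tailed, additive counterpart of the price of interpolation found by \citet{MVSS} and, for sparse interpolants, by \citet{CL}.

\paragraph{Contributions.}
Theorem~\ref{thm:up} gives the Gaussian minimax rate, up to logarithms, for every tail index $\alpha\in(0,2)$. It needs no restricted eigenvalue condition, and the estimator does not depend on $\alpha$. Theorem~\ref{thm:low} gives a matching lower bound for all interpolants with polynomially bounded coefficients, which identifies the critical dimension. Theorem~\ref{thm:lasso} shows that the TV term cannot be dropped. The tools are concentration inequalities for the matrix of spikes under serial dependence.

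\paragraph{Layout of the paper.}
Section~\ref{sec:back} describes the model, and Section~\ref{sec:est} the estimator and the assumptions. Section~\ref{sec:conc} states the concentration inequalities and Section~\ref{sec:risk} the risk bounds. Section~\ref{sec:end} concludes. All proofs are in the appendices.

\paragraph{Notation.}
Let $\Tor=\R/\mathbb Z$, identified with $(0,1]$ and equipped with the circular distance. Vector norms are written $\norm{\cdot}_q$. For a matrix $A$, $\norm A$ is the operator norm and $\norm A_\square$ is the largest $\ell_1$ norm of a row or column. Put $L=\lceil\log(Td)\rceil$. Constants $c,C>0$ depend only on the parameters $C_0,s,\alpha$ of the assumptions, and $T$ is always large. We write $x\lesssim y$ for $x\le L^Cy$. A quantity is \emph{negligible} if it is $O(e^{-AL})$ for every $A$; it stays so when multiplied by a fixed power of $Td$. ``With high probability'' (whp) means with probability tending to one.

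\section{Background on heavy-tailed LSTS}\label{sec:back}

We observe a triangular array, with the index $T$ suppressed, satisfying
\[
Y_t=m^\star(t/T,X_t)+\eps_t,\qquad X_t\in\Tor^d,\quad t=1,\dots,T.
\]
Working on the circle removes boundary effects. The covariate $X_t^j$ has a density $p_j(t/T,\cdot)$ that changes slowly with $t$. The noise is symmetric, so $m^\star$ is the conditional median. For a function $f$ we write $\mathbf f=(f(t/T,X_t))_{t\le T}$.

\begin{definition}[Mixing]
The coefficient $\beta(k)$ of a sequence $(Z_t)$ is the supremum over $t$ of the total variation distance between the joint law of $(Z_r)_{r\le t}$ and $(Z_r)_{r\ge t+k}$ and the product of their laws.
\end{definition}

\begin{definition}[Out-of-sample risk]
Let $U$ be uniform on $(0,1]$. Given $U$, let $X^1,\dots,X^d$ be independent with densities $p_j(U,\cdot)$. Write $P$ for the law of $(U,X)$ and $\norm\cdot_{P,q}$ for the norm of $L^q(P)$. The risk of $f$ is $R(f)=\norm{f-m^\star}_{P,2}^2$.
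\end{definition}

This is the error on a fresh sample, which \citet{Wang} measure in their experiments. Their theorems concern the error at the design points. Norms written $\norm\cdot_{L^q}$ refer to Lebesgue measure.

\section{Sparse penalized estimation procedure}\label{sec:est}

Fix $s\in[1,2]$ and set
\[
h=T^{-1/(2s+2)},\qquad n=Th^2=h^{-2s}=T^{s/(s+1)}.
\]
Thus $n$ is the order of the number of observations under one bump, and $h^{-2}\le n\le h^{-4}$. Let $K_h(v)=K(|v|/h)$ for $v\in\Tor$. The class of \citet{Wang} consists of the functions
\[
m_\theta=\sum_{r=1}^T\sum_{j=1}^d\theta_{r,j}\phi_{r,j},\qquad \phi_{r,j}(u,x)=K_h(u-r/T)\,K_h(x^j-X_r^j).
\]
We make two changes to their procedure. The first is an unpenalized intercept $b(u)$. Divide $(0,1]$ into $J=\lceil L^2/h\rceil$ equal cells, and let $\cB$ be the space of functions that are polynomials of degree less than $L$ on each cell. The second is to add their two penalties, after averaging the TV over all orderings of the covariates:
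\[
\Omega(\theta)=\norm\theta_1+\frac\mu d\sum_{r=1}^T\sum_{j<k}|\theta_{r,j}-\theta_{r,k}|.
\]
For each $r$ this is the clustered Lasso penalty of \citet{She}. Unless stated otherwise, $\mu=L^{20}\sqrt n$. We have not tried to reduce the powers of $L$.

\begin{definition}[Estimator]
For $\lambda>0$, let $\hat m=\hat b+m_{\hat\theta}$, where
\[
(\hat b,\hat\theta)\in\mathop{\rm argmin}_{b\in\cB,\ \theta\in\R^{Td}}\Big\{\frac1T\norm{Y-\mathbf b-\mathbf m_\theta}_2^2+\lambda\Omega(\theta)\Big\}.
\]
For $\lambda=0$, minimize $\Omega(\theta)$ subject to $\mathbf b+\mathbf m_\theta=Y$.
\end{definition}

\begin{remark}
Interpolation already occurs in the original procedure. For the triangular kernel, each matrix $G^j=(\phi_{r,j}(t/T,X_t))_{t,r}$ is positive definite, being the Schur product of a positive definite matrix and a positive semidefinite one with unit diagonal. Some $\theta$ that is constant in $j$ therefore fits $Y$ exactly and has zero TV. Hence the pure TV estimator interpolates, whatever its weights. Its in-sample error is $\norm\eps_2^2/T$, so an in-sample oracle inequality for it requires a penalty on $\theta_{r,1}$ as well.
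\end{remark}

\subsection{Assumptions}

Fix $C_0\ge1$ and $\alpha\in(0,2)$. Assumptions~\ref{a:mix}--\ref{a:reg} are in force throughout.

\begin{assumption}\label{a:mix}
The sequences $(X_t^1)_t,\dots,(X_t^d)_t,(\eps_t)_t$ are mutually independent, and each satisfies $\beta(k)\le C_0e^{-k/C_0}$.
\end{assumption}

\begin{assumption}\label{a:dens}
We have $p_j\ge1/C_0$ and $|\partial_u^kp_j|\le C_0^{k+1}(k!)^2$ for all $k\ge0$. Moreover, $\Pb(|X_t^j-X_r^j|\le x)\le C_0x$ for $t\ne r$ and $x>0$.
\end{assumption}

\begin{assumption}\label{a:noise}
The vectors $\eps$ and $-\eps$ have the same law, and $\Pb(|\eps_t|>x)\le C_0x^{-\alpha}$ for $x>0$. Given $(\eps_r)_{r\neq t}$, the variable $\eps_t$ has a density bounded by $C_0$. With probability at least $1/C_0$, this density is at least $1/C_0$ on $[-1/C_0,1/C_0]$.
\end{assumption}

\begin{assumption}\label{a:ker}
The kernel $K:\R\to[0,1]$ is even, is supported in $[-1,1]$, and satisfies $K(0)=1$ and $\norm{K^{(k)}}_\infty\le C_0^{k+1}(k!)^2$ for all $k$.
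\end{assumption}

\begin{assumption}\label{a:reg}
We have $m^\star(u,x)=m_0(u)+\sum_{j\in S}m_j(u,x^j)$ with $|S|\le C_0$. The functions $m_0$ on $[0,1]$ and $m_j$ on $\Tor^2$ have $s$-H\"older norm at most $C_0$ (Lipschitz norm if $s=1$). Finally, $d\ge n^2T^{1/C_0}$ and $\log d=T^{o(1)}$.
\end{assumption}

The bump $K(v)=\exp(1-1/(1-v^2))\ind{|v|<1}$ satisfies Assumption~\ref{a:ker}.

\begin{example}[Covariates]
Let $X_t^j=a_j(t/T)+\sum_{i=0}^ka_{ij}(t/T)Z_{t-i}^j$ modulo $1$, with $k$ fixed and independent standard normal $Z_t^j$. Let the coefficient curves be trigonometric polynomials of bounded degree and amplitude, with $|a_{0j}|$ bounded away from zero. These sequences are $k$-dependent. Their marginals are wrapped normal densities, analytic in $u$. The last part of Assumption~\ref{a:dens} follows by conditioning on all innovations except the latest.
\end{example}

\begin{example}[Noise]
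Independent symmetric $\alpha$-stable or Student $t_\alpha$ variables satisfy Assumption~\ref{a:noise}. One may add to them any independent, symmetric, exponentially $\beta$-mixing sequence that obeys the tail bound.
\end{example}

\section{Concentration inequalities for heavy-tailed LSTS}\label{sec:conc}

The first two propositions follow from standard blocking arguments.

\begin{proposition}[Bounded sums]\label{p:block}
Let $(Z_t)_{t\le T}$ be a sequence for which $\beta(3L^3)$ is negligible.
\begin{enumerate}
\item[(i)] If $|f_t|\le M$ and $\sum_t\E f_t(Z_t)^2\le V$, then, outside an event of negligible probability,
\[
\Big|\sum_t\{f_t(Z_t)-\E f_t(Z_t)\}\Big|\le L^6(\sqrt V+M).
\]
\item[(ii)] Consider at most $e^{CL}$ sequences of functions $(f_{i,t})_t$ with $|f_{i,t}|\le T$ and $\E\max_i\sum_tf_{i,t}(Z_t)^2\le Cn$. Let $\ell(z,\cdot)$ be $1$-Lipschitz and vanish at $0$, and put $\Lambda(y)=\sum_t\ell(Z_t,\sum_iy_if_{i,t}(Z_t))$. Then whp, for all $y$ with $\norm y_1\le2^{L^2}$,
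\[
|\Lambda(y)-\E\Lambda(y)|\le L^{10}\sqrt n\,(1+\norm y_1).
\]
\end{enumerate}
\end{proposition}

\begin{proposition}[Heavy-tailed sums]\label{p:heavy}
For fixed vectors $x_1,\dots,x_T$ in a Hilbert space, $\norm{\sum_r\eps_rx_r}\le L^3T^{1/\alpha}\max_r\norm{x_r}$ whp. The probability bound does not depend on the vectors. In particular, $\norm\eps_2\lesssim T^{1/\alpha}$ whp.
\end{proposition}

We now construct the spikes. Put
\[
\pi_r(u)=\frac1d\sum_j\int K_h(x-X_r^j)\,p_j(u,x)\,dx,\qquad q_r(u)=\E\pi_r(u)\le Ch.
\]
By Lemma~\ref{l:taylor}, there is a deterministic $b_r\in\cB$ at negligible uniform distance from $K_h(\cdot-r/T)q_r$. Define
\[
\sigma_r=\frac1d\sum_{j=1}^d\phi_{r,j}-b_r,\qquad H=(\sigma_r(t/T,X_t))_{t,r},\qquad \Sigma y=\sum_ry_r\sigma_r.
\]
The next result says that the spikes are close to the coordinate vectors in sample, and close to zero out of sample.

\begin{proposition}[Spikes]\label{p:spike}
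There is a deterministic matrix $Q$, with $Q_{tr}=0$ for $|t-r|>L^3$ and $\norm{Q-I}_\square\le CL^2h$, such that the following hold whp.
\begin{enumerate}
\item[(i)] $\norm H\le2$ and $\norm{H^{-1}}\le2$.
\item[(ii)] The rows and columns of $E=H-Q^{-1}$ and of $W=H^{-1}-Q$ have $\ell_2$ norm at most $C\sqrt{nL/d}$. Also $\norm E_\square\le h^{-1/2}$ and $\max_{t,r}|W_{tr}|\le d^{-1/2}$.
\item[(iii)] For all $y\in\R^T$, $\norm{\Sigma y}_{P,2}\le Chd^{-1/2}\min\{\norm y_1,\sqrt{nL}\,\norm y_2\}$.
\end{enumerate}
\end{proposition}

\section{Risk bounds}\label{sec:risk}

The critical dimension is
\[
d_\star=nh^2T^{2/\alpha}=T^{a_\star},\qquad a_\star=\frac2\alpha+\frac{s-1}{s+1}.
\]

\subsection{Fast rates}

\begin{theorem}[Lasso plus TV penalization]\label{thm:up}
Let $d\ge T^{2/\alpha}$ and $0\le\lambda\le T^{-2}$. Then whp the estimator exists, and every solution satisfies
\[
R(\hat m)\lesssim T^{-s/(s+1)}\Big(1+\frac{d_\star}d\Big).
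\]
\end{theorem}

The rate $T^{-s/(s+1)}$ is minimax for a single bivariate component under independent Gaussian noise \citep{Stone}. The usual lower bound \citep[Chapter~2]{Tsy} also applies to Cauchy noise, whose Kullback divergence is at most quadratic in the shift.

The proof writes $\hat m$ as a sparse additive function $\hat f$ plus a combination of spikes. The fit forces the heights of the spikes to be close to $H^{-1}(Y-\hat{\mathbf f})$. The Lasso term then acts on $\hat f$ as an absolute loss, and the TV term acts on it as a Lasso penalty.

\subsection{Lower bounds}

In this subsection we also assume that $\Pb(|\eps_t|>x)\ge x^{-\alpha}/C_0$ for $x\ge1$. We say that $\theta$ \emph{uses} covariate $j$ if $\theta_{r,j}\ne0$ for some $r$.

\begin{theorem}[Arbitrary interpolants]\label{thm:low}
There is a constant $C$ such that, for each fixed $A$, the following holds whp. Let $f=b+m_\theta$ with $b\in\cB$, $\norm\theta_1\le T^A$ and $\norm{Y-\mathbf f}_\infty\le1$. If $\theta$ uses at most $N$ covariates and $1\le N\le L^{-C}d_\star$, then
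\[
R(f)\ge L^{-C}\,T^{-s/(s+1)}\,\frac{d_\star}N.
\]
\end{theorem}

\begin{corollary}[Sharp threshold]\label{cor}
Let $d=\lceil T^a\rceil$ with $a>2s/(s+1)$, and let $0\le\lambda\le T^{-2}$. If $a\ge a_\star$, then $R(\hat m)\lesssim T^{-s/(s+1)}$ whp. If $a<a_\star$, then $R(\hat m)\gtrsim T^{a_\star-a}\,T^{-s/(s+1)}$ whp, and this order is exact up to logarithms when $a\ge2/\alpha$.
\end{corollary}

Without the TV term, nothing spreads an outlier over all the covariates. By Carath\'eodory's theorem, the Lasso always has a solution with at most $T$ nonzero coefficients. In particular, the next result covers the solution whenever it is unique.

\begin{theorem}[Lasso penalization]\label{thm:lasso}
Let $\mu=0$, $\alpha\le1$, $s<2$ and $d\ge T^2$. Suppose that some $m_j$, $j\in S$, is at $L^1$ distance at least $1/C_0$ from the functions of $u$ alone. Then whp, simultaneously for all $\lambda\ge0$, every solution with at most $T$ nonzero $\hat\theta_{r,j}$ satisfies $R(\hat m)\ge c$.
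\end{theorem}

\begin{remark}[Linear estimators]\label{r:lin}
Let $\hat m=\sum_tw_tY_t$, with weight functions that depend only on the covariates and sum to one. An example is minimum $\ell_2$-norm interpolation with a free intercept. Under independent standard Cauchy noise, $\hat m(u,x)$ is conditionally Cauchy with scale $\sum_t|w_t(u,x)|\ge1$. No such estimator is consistent.
\end{remark}

\begin{table}[h]
\centering
\renewcommand\arraystretch{1.25}
\begin{tabular}{|l|c|c|}
\hline
\textbf{Procedure}&\textbf{Dimension}&\textbf{Risk}\\\hline
Lasso plus TV, $\lambda\le T^{-2}$&$d\ge T^2$&$\lesssim T^{-1/2}$ (minimax)\\\hline
Any interpolant of Theorem~\ref{thm:low}&$d=T^a$, $1<a<2$&$\gtrsim T^{3/2-a}$\\\hline
Lasso, any $\lambda$&$d\ge T^2$&inconsistent\\\hline
Linear estimators of Remark~\ref{r:lin}&any&inconsistent\\\hline
\end{tabular}
\caption{Summary for independent Cauchy noise and Lipschitz components ($\alpha=s=1$).}
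\end{table}

\section{Conclusion}\label{sec:end}

In an additive class centred at the data, irrelevant covariates give least squares a place to store outliers. The heavier the tails, the more of them are needed, and $d_\star$ is the exact number up to logarithms. This is an asymptotic statement about what the square loss and interpolation can achieve, and it does not argue against using a robust loss in practice. Apart from the tails, our assumptions are largely stronger than those of \citet{Wang}: the covariates are independent, the noise is symmetric, and the kernel is smooth. We leave open whether the TV along one fixed ordering can replace its symmetrization, and what the exact risk is for $d<T^{2/\alpha}$.

\appendix

\section{Proofs of concentration inequalities}

We use the following decoupling fact: a subsequence whose indices are at least $k$ apart has a law within total variation $T\beta(k)$ of the product of its marginals \citep[see][]{Yu}. By Assumption~\ref{a:mix}, the vector sequence $(X_t)$ has $\beta(k)\le dC_0e^{-k/C_0}$, which is negligible for $k\ge L^2$.

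\subsection{Proof of Proposition~\ref{p:block}}

Split the indices into residue classes modulo $3L^3$. At negligible cost, the variables in any one class may be taken independent.

(i) Bernstein's inequality bounds each centred class sum by $C(L\sqrt V+L^2M)$ with probability at least $1-2e^{-L^2}$. Add over the classes.

(ii) Fix a class and a radius $2^k$ with $0\le k\le L^2$. Apply symmetrization, the contraction principle \citep[Theorem~4.12]{LT}, and the bound for a maximum of finitely many Rademacher sums. The supremum of the absolute centred class sum over $\norm y_1\le2^k$ then has expectation at most $C2^k\sqrt{nL}$. It exceeds $L^6$ times this value with probability at most $L^{-6}$. There are $O(L^5)$ pairs of a class and a radius, so whp this never happens. Adding over the classes gives the bound $CL^{19/2}\sqrt n(1+\norm y_1)$.\qed

\subsection{Proof of Proposition~\ref{p:heavy}}

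Let $\eps_r'=\eps_r\ind{|\eps_r|\le LT^{1/\alpha}}$. Then $\eps'=\eps$ with probability at least $1-C_0L^{-\alpha}$. The $\eps'_r$ are centred, their variances are at most $CL^2T^{2/\alpha-1}$, and their covariances at lags above $L^2$ are negligible. Hence $\E\norm{\sum_r\eps'_rx_r}^2\le CL^4T^{2/\alpha}\max_r\norm{x_r}^2$. Apply Markov's inequality.\qed

\subsection{Proof of Proposition~\ref{p:spike}}

Apply Proposition~\ref{p:block}(i) on a grid of squares. Outside an event of negligible probability,
\begin{equation}\label{count}
\text{for each $j$, every square of side $2h$ contains at most $Cn$ of the points $(t/T,X_t^j)$.}
\end{equation}

\textbf{Step 1: the mean of $H$.} Let $B$ be the matrix $\E H-I$ with the entries $|t-r|>L^2$ set to zero. The deleted entries are negligible, by mixing and the definition of $b_r$. The others are $O(h)$, by $K(0)=1$ and Assumption~\ref{a:dens}. Thus $\norm B_\square\le CL^2h$. Put $Q=\sum_{i<L}(-B)^i$, which has the stated bandwidth and norm. Since $Q(I+B)=I-(-B)^L$ and $(CL^2h)^L$ is negligible, so is $Q^{-1}-\E H$. Consequently $E$ equals $G-\E G$ up to negligible entries, where $G=d^{-1}\sum_jG^j$ and $G^j_{tr}=\phi_{r,j}(t/T,X_t)$.

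\textbf{Step 2: fluctuations.} The $G^j$ are independent and symmetric. Their off-diagonal entries lie in $[0,1]$ and have mean $O(h)$, and their diagonal entries equal one. Bernstein's inequality gives $\max|E_{tr}|\le C\sqrt{hL/d}$ whp. Each row and column of $G-\E G$ has at most $3Th$ nonzero entries. The claims on $E$ in (ii) follow, because $L^Cn/\sqrt d\to0$.

For symmetric $T\times T$ matrices $A_j$ and independent random signs $\xi_j$, we have $\E\norm{\sum\xi_jA_j}\le(2\log(2T)\sum\norm{A_j}^2)^{1/2}$ \citep[Theorem~4.1.1]{Tropp}. By \eqref{count}, $\E\norm{G^j}^2\le\E\norm{G^j}_\square^2\le Cn^2$. Symmetrization gives $\E\norm{G-\E G}\le Cn\sqrt{L/d}\to0$, which proves (i).

The claims on $W$ follow from
\[
W=-QEH^{-1}=-H^{-1}EQ=-QEQ+QEH^{-1}EQ.
\]
The first two forms bound its rows and columns. The third bounds its entries by $C\sqrt{hL/d}+CnL/d\le d^{-1/2}$.

\textbf{Step 3: out of sample.} The summands of $\pi_r$ are independent, bounded by $Ch$, and $Ch$-Lipschitz in $u$. Hoeffding's inequality on a grid of mesh $1/d$ gives $\max_r\norm{\pi_r-q_r}_\infty\le Ch\sqrt{L/d}$ whp. Up to a negligible multiple of $\norm y_1$, the mean of $\Sigma y$ given $U=u$ is therefore bounded by
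\[
Ch\sqrt{L/d}\,\sum_r|y_r|K_h(u-r/T).
\]
By Cauchy--Schwarz, the square of this bound integrates to at most $CLnh^2\norm y_2^2/d$. By independence across $j$, Cauchy--Schwarz and \eqref{count}, the integrated conditional variance is at most
\[
\frac1{d^2}\sum_jP\Big(\sum_ry_r\phi_{r,j}\Big)^2\le\frac{Cn}{d^2}\sum_{j,r}y_r^2\,P\phi_{r,j}\le\frac{Cnh^2}d\norm y_2^2.
\]
This is the $\ell_2$ bound in (iii). For a single spike, the same two terms are at most $CLh^3/d$ and $Ch^2/d$. The triangle inequality then gives the $\ell_1$ bound.\qed

\section{Proofs of risk bounds}

We use the piecewise polynomial approximation $f\mapsto\tilde f$, the norm $\norm\cdot_\cD$ and the comparison function $f^0=b^0+m_{\eta^0}$ of Appendix~\ref{app:lem}. We work on the events of Proposition~\ref{p:spike}, of \eqref{count}, and of Lemmas~\ref{l:emp} and~\ref{l:oracle}. These depend only on the covariates. We also assume $\norm\eps_2\lesssim T^{1/\alpha}$.

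Let $\Phi(x)=\int_0^{|x|}\min(y,1)\,dy$ be Huber's function, and write $\Phi(v)=\sum_t\Phi(v_t)$ for vectors. We have $\frac12\min(x^2,|x|)\le\Phi(x)\le\min(x^2,|x|)$ and $\Phi(x+y)\le2\Phi(x)+2\Phi(y)$.

\subsection{Optimality conditions}\label{app:opt}

Here $\lambda,\mu\ge0$ are arbitrary. Since $H$ is invertible, interpolation is feasible, and since $\Omega$ is a norm, the estimator exists. Put $\rho=Y-\hat{\mathbf m}$ and $\tau=T\lambda/2$. Adding $x\sigma_r$ to $\hat m$ changes $\Omega$ by at most $|x|$, and shrinking $\hat m$ does not increase $\Omega$. Hence
\begin{equation}\label{kkt}
\norm{H^\top\rho}_\infty\le\tau,\qquad \norm{\hat{\mathbf m}}_2^2\le\langle\hat{\mathbf m},Y\rangle.
\end{equation}
Moreover, $(\hat b,\hat\theta)$ minimizes $\Omega$ among the pairs with the same fitted values. Comparison with $\Sigma H^{-1}\hat{\mathbf m}$ gives
\[
\norm{\hat\theta}_1\le\Omega(\hat\theta)\le\norm{H^{-1}\hat{\mathbf m}}_1\le2\sqrt T\norm Y_2\le T^C.
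\]
It follows that $|\hat b(t/T)|\le T^C$ for all $t$. Markov's inequality for polynomials gives $|\hat b'|\le2L^2J\norm{\hat b}_\infty$ on each cell, and $L^2J/T\to0$, so $\norm{\hat b}_\infty\le T^C$. Finally, if $\lambda\le T^{-2}$, then \eqref{kkt} gives $\norm\rho_2\le T^{-1/2}$.

\subsection{Proof of Theorem~\ref{thm:up}: fast rate}

Put $M=hT^{1/\alpha}$ and $\delta^2=1/n+M^2/d$. We must show that $R(\hat m)\lesssim\delta^2$. Since $d\ge T^{2/\alpha}$ and $1\le s\le2$,
\begin{equation}\label{scales}
\delta^2\le2h^2,\qquad \sqrt n\le h^{-2}\le T\delta^2\le2n.
\end{equation}

\textbf{Step 1: separating the spikes.} Write $\hat\theta_{r,j}=\hat\gamma_r/d+\hat\eta_{r,j}$, where $\hat\gamma_r/d$ is a median of $(\hat\theta_{r,j})_{j\notin S}$. If $0$ is a median of $(y_j)_{j\notin S}$, then $\sum_{j\notin S}|y_j-y_k|\ge\norm{y_{S^c}}_1$ for every $k$. Using also $|y_j-y_k|\ge|y_j|-|y_k|$ for $j\in S$ and $k\notin S$, we get
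\[
\sum_{j<k}|y_j-y_k|\ge(d-|S|)\norm{y_S}_1+\frac{d-3|S|}2\norm{y_{S^c}}_1.
\]
Let $\Gamma=\sum_r\sum_{j\notin S}|\hat\eta_{r,j}|$. Since $\norm{\hat\theta}_1\ge\norm{\hat\gamma}_1-\norm{\hat\eta}_1$ and $\mu|S|\le d$,
\begin{equation}\label{pen}
\Omega(\hat\theta)\ge\norm{\hat\gamma}_1+(\mu-2)\norm{\hat\eta_S}_1+\mu\Gamma/4.
\end{equation}
We have $\hat m=\hat f+\Sigma\hat\gamma$, where $\hat f=\hat b+\sum_r\hat\gamma_rb_r+m_{\hat\eta}$. Therefore $\hat\gamma=H^{-1}(Y-\rho-\hat{\mathbf f})$.

Let $g=\tilde{\hat f}-\tilde f^0$. By \eqref{pen} and Section~\ref{app:opt}, $\norm{\hat\eta}_1$ and $\norm g_\cD$ are at most $T^C$. In particular, $g-(\hat f-f^0)$ is uniformly negligible. Lemma~\ref{l:norms}(ii) gives
\begin{equation}\label{atomic}
\norm g_\cD\le CL^8(h^{-2}\norm g_{P,1}+\Gamma).
\end{equation}
Put $\gamma^0=H^{-1}(Y-\rho-\mathbf f^0)$. The function $f^0+\Sigma\gamma^0$ has the same fitted values as $\hat m$, and its penalty is at most $\norm{\gamma^0}_1+(\mu+1)\norm{\eta^0}_1$. With \eqref{pen} and Lemma~\ref{l:oracle}, this gives
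\begin{equation}\label{basic}
\norm{\hat\gamma}_1-\norm{\gamma^0}_1+\frac{\mu\Gamma}4\le(\mu-2)(\norm{\eta^0}_1-\norm{\hat\eta_S}_1)+3\norm{\eta^0}_1\lesssim\frac T{\sqrt n}\norm g_{P,1}+\frac Tn.
\end{equation}

\textbf{Step 2: leakage between spikes.} In Steps 2 and 3 we condition on the covariates. Write $\eps=\eps'+\eps''$ with $\eps'_r=\eps_r\ind{|\eps_r|\le M}$. The $\eps'_r$ are centred, with variance at most $CM^{2-\alpha}\le CM^2/n$. Propositions~\ref{p:block}(i) and~\ref{p:spike}(ii) give $\norm{W\eps'}_\infty\le CL^{13/2}\delta$ whp. Proposition~\ref{p:heavy} gives $\norm{W\eps}_2\lesssim T^{1/\alpha}\sqrt{n/d}\le\sqrt T\delta$ whp. Hence $\norm{W\eps''}_2\lesssim\sqrt T\delta$.

The expected number of nonzero $\eps''_r$ is at most $C_0TM^{-\alpha}\le C_0h^{-2}$. So whp $\norm{\eps''}_1\lesssim h^{-1}\norm\eps_2\lesssim h^{-2}M$. Define
\[
\zeta=Q\eps,\quad w=W\eps'-H^{-1}\rho,\quad v^0=W\eps''+H^{-1}(\mathbf m^\star-\mathbf f^0),\quad z=H^{-1}\mathbf g.
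\]
Then $\gamma^0=\zeta+w+v^0$, and $\hat\gamma=\zeta+w+v^0-z$ up to a negligible vector. Moreover,
\[
\norm w_\infty\le\bar w:=L^7\delta,\qquad \norm{v^0}_2^2\lesssim T\delta^2.
\]

\textbf{Step 3: curvature of the absolute loss.} The vector $w$ depends on the noise, so we consider its worst case. Put
\[
\ell^-(x,v)=\min_{|y|\le\bar w}\{|x+y+v|-|x+y|\},
\]
and define $\ell^+$ with the maximum. Both are $1$-Lipschitz in $v$ and vanish at $v=0$. They satisfy $\ell^\pm(x,v)=\ell^\pm(-x,-v)$, and $\ell^\pm(x,v)=\int_0^v\sgn(x\pm\bar w+y)\,dy$ for $v\ge0$.

The variable $\zeta_t$ is symmetric. It equals $Q_{tt}\eps_t+\xi_t$, where $Q_{tt}\to1$ and $\xi_t$ is a function of $(\eps_r)_{r\ne t}$. We have $|\xi_t|\le CL^2h\max_{|r-t|\le L^3}|\eps_r|$, which tends to zero in probability, uniformly in $t$. By Assumption~\ref{a:noise}, $F_t(y)=\E\sgn(\zeta_t+y)$ is therefore odd and $C$-Lipschitz, and $c\min(y,1)\le F_t(y)\le C\min(y,1)$ for $y\ge0$. Since $\E\ell^\pm(\zeta_t,v)=\int_0^{|v|}F_t(y\pm\bar w)\,dy$ and $\bar w\to0$, we obtain, for every fixed $v$,
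\begin{equation}\label{curv}
\E\ell^-(\zeta_t,v)\ge c\Phi(v)-C\bar w^2,\qquad \E\ell^+(\zeta_t,v)\le C\Phi(v)+C\bar w^2.
\end{equation}

As $Q$ is deterministic and banded, Proposition~\ref{p:block}(ii) applies to $(\zeta_t)$. We use it for $\ell^\pm$ with the vectors
\[
H^{-1}\mathbf e\ \ (e\in\cD),\qquad \sqrt{d/L}\,W_{\bullet r}\ \ (r\le T),\qquad L^{-7}H^{-1}(\mathbf m^\star-\mathbf f^0).
\]
They are fixed given the covariates. Their squared norms are at most $Cn$, by \eqref{count}, Proposition~\ref{p:spike} and Lemma~\ref{l:oracle}. In this family, $z$ has coefficients of $\ell_1$ norm $\norm g_\cD$. The vector $v^0$ has coefficients of $\ell_1$ norm
\[
\sqrt{L/d}\,\norm{\eps''}_1+L^7\lesssim h^{-2}\delta+1\le2T\delta^2/\sqrt n.
\]
Together with \eqref{curv}, this shows that whp
\begin{align*}
\norm{\hat\gamma}_1-\norm{\gamma^0}_1&\ge\sum_t\ell^-(\zeta_t,v^0_t-z_t)-\sum_t\ell^+(\zeta_t,v_t^0)-1\\
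&\ge c\Phi(z)-L^CT\delta^2-L^{10}\sqrt n\,\norm g_\cD.
\end{align*}
Insert this and \eqref{atomic} in \eqref{basic}. The term $CL^{18}\sqrt n\,\Gamma$ is at most $\mu\Gamma/8$, so
\begin{equation}\label{main}
\Phi(z)+\mu\Gamma\lesssim\frac T{\sqrt n}\norm g_{P,1}+T\delta^2.
\end{equation}

\textbf{Step 4: the additive part.} By Lemma~\ref{l:emp} and \eqref{atomic},
\[
T\norm g_{P,1}\le\norm{\mathbf g}_1+CL^{18}n^{-1/2}\,T\norm g_{P,1}+CL^{18}\sqrt n(1+\Gamma).
\]
The middle term can be absorbed on the left. Split $z=z'+z''$, where $z'$ keeps the entries of modulus at most one. Then $\norm{z'}_2^2\le2\Phi(z)$ and $\norm{z''}_1\le2\Phi(z)$. Since $\mathbf g=Hz$, $\norm H\le2$ and $\norm H_\square\le Ch^{-1/2}$,
\begin{equation}\label{l1}
T\norm g_{P,1}\le C\sqrt{T\Phi(z)}+Ch^{-1/2}\Phi(z)+\mu(1+\Gamma).
\end{equation}
Substitute this in \eqref{main}. As $L^C(nh)^{-1/2}\to0$, we get $\Phi(z)+\mu\Gamma\lesssim\sqrt{T\Phi(z)/n}+T\delta^2$. Using \eqref{l1}, \eqref{scales} and \eqref{atomic} in turn, we conclude that
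\[
\Phi(z)+\mu\Gamma\lesssim T\delta^2,\qquad \norm g_{P,1}\lesssim\delta,\qquad \sqrt n\,\norm g_\cD\lesssim T\delta^2.
\]
Next, $\mathbf g=Hz'+Q^{-1}z''+Ez''$ and $\norm{Ez''}_2\le C\sqrt{nL/d}\,\norm{z''}_1$. Since $\Phi(z)\lesssim n$ and $d\ge n^2$,
\[
\Phi(\mathbf g)\le C\Phi(z)+C(nL/d)\Phi(z)^2\lesssim T\delta^2.
\]
Lemma~\ref{l:emp} now gives $P\Phi(g)\lesssim\delta^2$. By H\"older's inequality on $\{|g|>1\}$ and Lemma~\ref{l:norms}(iii),
\[
\norm g_{P,2}^2\le2P\Phi(g)+(2P\Phi(g))^{2/3}\norm g_{P,4}^{4/3}\lesssim\delta^2+\delta^{4/3}h^{-2/3}(\norm g_{P,2}+1/T)^{4/3}.
\]
Hence $\norm g_{P,2}^2\lesssim\delta^2+\delta^4/h^2\lesssim\delta^2$, and so $R(\hat f)\lesssim\delta^2$.

\textbf{Step 5: the spikes.} Up to a negligible vector, $\hat\gamma=H^{-1}\eps+y-z''$, where $y=H^{-1}(\mathbf m^\star-\mathbf f^0-\rho)-z'$ satisfies $\norm y_2\lesssim\sqrt T\delta$. Proposition~\ref{p:spike}(iii) and \eqref{scales} give
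\[
\norm{\Sigma(y-z'')}_{P,2}\lesssim\frac h{\sqrt d}\big(\sqrt{nT}\,\delta+T\delta^2\big)\le\frac{3n}{\sqrt d}\,\delta\le\delta.
\]
Apply the $\ell_1$ bound of Proposition~\ref{p:spike}(iii) to the columns of $Q$, and the $\ell_2$ bound to those of $W$. This shows that $\Sigma$ maps each column of $H^{-1}=Q+W$ to a function of norm at most $Ch/\sqrt d$. By Proposition~\ref{p:heavy}, conditionally on the covariates, whp
\[
\norm{\Sigma H^{-1}\eps}_{P,2}\lesssim M/\sqrt d\le\delta.
\]
Thus $\norm{\Sigma\hat\gamma}_{P,2}\lesssim\delta$. With Step 4, this proves the theorem.\qed

\subsection{Proof of Theorem~\ref{thm:low} and Corollary~\ref{cor}: the threshold}

Decouple the subsequence $(\eps_{kL^2})_k$ and use the lower tail bound. This gives whp
\begin{equation}\label{max}
\norm\eps_\infty\ge(T/L^3)^{1/\alpha}.
\end{equation}
For $f$ as in the theorem, $\norm{f-f^0}_\infty\ge\norm\eps_\infty-2\gtrsim T^{1/\alpha}$. The function $f-f^0$ uses at most $N+C_0$ covariates. By Lemma~\ref{l:norms}(iii),
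\[
\norm{f-f^0}_{P,2}+2/T\gtrsim hT^{1/\alpha}/\sqrt N=\sqrt{d_\star/(nN)}.
\]
Since $\norm{f^0-m^\star}_\infty\lesssim n^{-1/2}$, the theorem follows when $d_\star/N$ exceeds a large enough power of $L$. By Section~\ref{app:opt}, it applies to $\hat m$ with $N=d$ when $a<a_\star$. Together with Theorem~\ref{thm:up}, this proves the corollary.\qed

\subsection{Proof of Theorem~\ref{thm:lasso}: inconsistency of the Lasso}

Since $\alpha\le1$, truncation at $LT^{1/\alpha}$ and Markov's inequality give $\norm Y_1\lesssim T^{1/\alpha}$ whp. Assume this and \eqref{max}. Suppose that a solution with at most $T$ nonzero coefficients has $R(\hat m)\le c_1$, for a small constant $c_1$.

Lemma~\ref{l:norms}(iii) gives $\norm{\hat m}_\infty\lesssim\sqrt T/h\le T^{3/4}$. Hence $\norm\rho_\infty\gtrsim T^{1/\alpha}$. As $d\ge T^2$, Proposition~\ref{p:spike}(ii) gives $\norm{H^{-1}}_\square\le C$. So \eqref{kkt} forces $\tau\gtrsim T^{1/\alpha}$.

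Take $j$ as in the statement, and let $\mathcal A\subset\Tor^2$ be the union of the squares of side $2h$ that carry the atoms with $\hat\theta_{r,j}\ne0$. By \eqref{comp}, there is a function $\chi(u)$ with $\int_{\mathcal A^c}|m_j-\chi|\le C\sqrt{c_1}$. Clipping $\chi$ to $[-C_0,C_0]$ preserves this bound. Therefore $1/C_0\le C\sqrt{c_1}+2C_0|\mathcal A|$, and $|\mathcal A|\ge c$ if $c_1$ is small.

A maximal disjoint family of these squares has at least $ch^{-2}$ members. Each corresponding atom satisfies the optimality condition $|\sum_t\phi_{r,j}(t/T,X_t)\rho_t|=\tau$. Summing over the family and using \eqref{kkt},
\[
ch^{-2}\tau\le\norm\rho_1\le\norm Y_1+\big(T\norm{\hat m}_\infty\norm Y_1\big)^{1/2}\lesssim T^{1/\alpha}+\big(T^{3/2+1/\alpha}/h\big)^{1/2}.
\]
It follows that $T^{1/\alpha}\lesssim T^{3/2}h^3=T^{3s/(2s+2)}$. This is impossible for $\alpha\le1$ and $s<2$. None of the events used depends on $\lambda$.\qed

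\section{Useful lemmas}\label{app:lem}

\begin{lemma}[Polynomial approximation]\label{l:taylor}
Suppose $\norm{q^{(k)}}_\infty\le C^{k+1}(k!)^2$ for all $k$. Then, uniformly in $v$, the function $K_h(\cdot-v)q$ is at negligible uniform distance from $\cB$.
\end{lemma}

\begin{proof}
By Leibniz's rule, its $L$th derivative is at most $C^L(L!)^2h^{-L}$. On each cell, the Taylor polynomial of degree $L-1$ at the midpoint has error at most $C^LL!\,(Jh)^{-L}\le(C/L)^L$.
\end{proof}

Let $\tilde\phi_{r,j}\in\cB\otimes\cB$ be the product of these approximations, with $q=1$, to the two factors of $\phi_{r,j}$. It is bounded by $2$, and its support has area $O(h^2)$. For $f=b+m_\theta$, put $\tilde f=b+\sum\theta_{r,j}\tilde\phi_{r,j}$. Then $\norm{f-\tilde f}_\infty$ is a negligible multiple of $\norm\theta_1$.

Let $(e_i)$ be the orthogonal basis of $\cB$ formed by the Legendre polynomials on each cell. Thus $|e_i|\le1$ and $\int e_i^2\ge1/(2LJ)$. Let $\cD$ be the deterministic family of functions $e_i(u)e_{i'}(x^j)$. For $g$ in its span, $\norm g_\cD$ is the least $\ell_1$ norm of a coefficient vector representing $g$.

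\begin{lemma}[Comparison of norms]\label{l:norms}
\leavevmode
\begin{enumerate}
\item[(i)] If $g(u,x^j)\in\cB\otimes\cB$, then $\norm g_\cD\le CL^8h^{-2}\norm g_{L^1}$ and $\norm g_\infty\le CL^4h^{-1}\norm g_{L^2}$.
\item[(ii)] If $f=b+m_\theta$ and $g=\tilde f$, then $\norm g_\cD\le CL^8(h^{-2}\norm g_{P,1}+\norm{\theta_{S^c}}_1)$.
\item[(iii)] If moreover $\norm\theta_1\le T^A$ for a fixed $A$, and $\theta$ uses at most $N\ge1$ covariates, then
\[
\norm g_\infty\lesssim h^{-1}\sqrt N(\norm g_{P,2}+1/T),\qquad \norm g_{P,4}\lesssim h^{-1/2}(\norm g_{P,2}+1/T).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Each product of two cells carries $L^2$ coefficients. Each of them is at most $(2LJ)^2$ times the integral of $|g|$ over that product. Their $\ell_2$ norm is at most $2LJ\norm g_{L^2}$.

(ii) Let $g_1=\sum_r\sum_{j\notin S}\theta_{r,j}\tilde\phi_{r,j}$. Then $\norm{g_1}_{P,1}\le Ch^2\norm{\theta_{S^c}}_1$, and $\norm{g_1}_\cD\le CL^8\norm{\theta_{S^c}}_1$ by (i). Decompose $g-g_1$ into a function of $u$ and $|S|$ components with Lebesgue integral zero in $x^j$. All terms lie in $\cB\otimes\cB$. They are obtained by integrating out variables, so their $L^1$ norms are at most $2\norm{g-g_1}_{L^1}\le C\norm{g-g_1}_{P,1}$. Apply (i) to each term.

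(iii) Write $g=g_0(u)+\sum_jg_j(u,x^j)$, with each $g_j$, $j\ge1$, centred given $U$. The terms are orthogonal in $L^2(P)$. Up to a negligible error,
\[
g_0(u)=b(u)+\sum_{r,j}\theta_{r,j}K_h(u-r/T)\int K_h(x-X_r^j)p_j(u,x)\,dx.
\]
By Lemma~\ref{l:taylor}, $g_0$ is at negligible distance from $\cB$. So (i) gives $\norm{g_0}_\infty\lesssim h^{-1}(\norm{g_0}_{P,2}+1/T)$. For $j\ge1$, the function $g_j^\circ=g_j-\int g_j\,dx^j$ lies in $\cB\otimes\cB$, and
\[
\norm{g_j}_\infty\le2\norm{g_j^\circ}_\infty\lesssim h^{-1}\norm{g_j^\circ}_{L^2}\le Ch^{-1}\norm{g_j}_{P,2}.
\]
The first claim follows by Cauchy--Schwarz. For the second, use $Pg_0^4\le\norm{g_0}_\infty^2Pg_0^2$ and, by conditional independence,
\[
P\Big(\sum_{j\ge1}g_j\Big)^4\le4\sum_{j\ge1}\norm{g_j}_\infty^2\sum_{j\ge1}\norm{g_j}_{P,2}^2.\qedhere
\]
\end{proof}

\begin{lemma}[Empirical norms]\label{l:emp}
Whp, for $\ell\in\{|\cdot|,\Phi\}$ and all $g$ with $\norm g_\cD\le2^{L^2}$,
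\[
\Big|\sum_t\ell(\mathbf g_t)-T\,P\ell(g)\Big|\le CL^{10}\sqrt n\,(1+\norm g_\cD).
\]
\end{lemma}

\begin{proof}
By \eqref{count}, Proposition~\ref{p:block}(ii) applies to $\cD$. It remains to compare $\sum_t\E\ell(\mathbf g_t)$ with $TP\ell(g)$. For $u\in((t-1)/T,t/T]$, couple the densities $p_j(u,\cdot)$ and $p_j(t/T,\cdot)$, independently over $j$, so that each pair of variables differs with probability at most $C/T$. Each $e_i$ has total variation at most $2L+2$. As $\ell$ is $1$-Lipschitz, the difference is at most $CL\norm g_\cD$.
\end{proof}

The last lemma takes the place of a restricted eigenvalue condition. It relies on the positivity of the kernel. Write $m_\theta^j=\sum_r\theta_{r,j}\phi_{r,j}$. For $f=b+m_\theta$ and $j\in S$, the conditional mean of $f-m^\star$ given $(U,X^j)$ is $m^j_\theta-m_j+\chi$, where $\chi$ is a function of $u$ alone. Hence
\begin{equation}\label{comp}
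\norm{m_\theta^j-m_j+\chi}_{L^1}\le C_0\norm{f-m^\star}_{P,1}.
\end{equation}

\begin{lemma}[Comparison function]\label{l:oracle}
There is a function $f^0=b^0+m_{\eta^0}$, not depending on the noise and using only covariates in $S$, with $b^0\in\cB$ and $\norm{\eta^0}_1\le Ch^{-2}$, for which the following holds whp. We have $\norm{f^0-m^\star}_\infty\le CL^6n^{-1/2}$ and, for every $f=b+m_\eta$,
\[
\norm{\eta^0}_1-\norm{\eta_S}_1\le Ch^{-2}\big(\norm{f-m^\star}_{P,1}+L^6n^{-1/2}\big).
\]
\end{lemma}

\begin{proof}
For $j\in S$, let $\chi_j(u)$ be the smallest Lebesgue median of $m_j(u,\cdot)$. It is Lipschitz, and it minimizes $\norm{m_j-\chi}_{L^1}$ over functions $\chi$ of $u$. Put $\nu_j=m_j-\chi_j$, $\kappa=\int K$, $\bar K=K_h/(\kappa h)$ and
\[
\eta^0_{r,j}=\frac{\nu_j(r/T,X_r^j)}{\kappa^2n\,p_j(r/T,X_r^j)}.
\]
Then $\norm{\eta^0}_1\le CT/n=Ch^{-2}$. The mean of $m^j_{\eta^0}(u,x)$ is a Riemann sum, with error $O(1/(Th))$, for
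\[
(\bar K\otimes\bar K)*\nu_j=m_j-\bar K*\chi_j+O(h^s).
\]
Proposition~\ref{p:block}(i), with $M$ and $V$ of order $1/n$, bounds the deviation from the mean by $CL^6n^{-1/2}$ on a grid of mesh $T^{-2}$. The bound extends to $\Tor^2$ because the functions are $Ch^{-3}$-Lipschitz. By Lemma~\ref{l:taylor} and the smoothness of $m_0$, some $b^0\in\cB$ is within $Ch^s=Cn^{-1/2}$ of $m_0+\sum_{j\in S}\bar K*\chi_j$. This proves the first claim.

A second application of Proposition~\ref{p:block}(i) gives $\kappa^2h^2\sum_r|\eta^0_{r,j}|\le\norm{\nu_j}_{L^1}+CL^6T^{-1/2}$. Since $K\ge0$, every atom has $L^1$ norm $\kappa^2h^2$. By \eqref{comp} and the choice of $\chi_j$,
\[
\kappa^2h^2\sum_r|\eta_{r,j}|\ge\norm{m_\eta^j}_{L^1}\ge\norm{\nu_j}_{L^1}-C_0\norm{f-m^\star}_{P,1}.
\]
Subtract and sum over $j\in S$.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem[Adamczak et al.(2026)]{ALSS} R. Adamczak, G. Lecu\'e, Z. Shang and M. Strzelecka. Benign overfitting property of the minimum $\ell_q$-norm interpolant estimator in regression problem via feature space decomposition. arXiv:2610.24350, 2026.
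\bibitem[Bartlett et al.(2020)]{BLLT} P. Bartlett, P. Long, G. Lugosi and A. Tsigler. Benign overfitting in linear regression. \emph{Proc. Natl. Acad. Sci.}, 117, 2020.
\bibitem[Barzilai and Shamir(2026)]{BS} D. Barzilai and O. Shamir. Benign overfitting for general norms and distributions. arXiv:2609.33675, 2026.
\bibitem[Belkin et al.(2019)]{BRT} M. Belkin, A. Rakhlin and A. Tsybakov. Does data interpolation contradict statistical optimality? \emph{AISTATS}, 2019.
\bibitem[Belloni and Chernozhukov(2011)]{BC} A. Belloni and V. Chernozhukov. $\ell_1$-penalized quantile regression in high-dimensional sparse models. \emph{Ann. Statist.}, 39, 2011.
\bibitem[Chatterji and Long(2022)]{CL} N. Chatterji and P. Long. Foolish crowds support benign overfitting. \emph{J. Mach. Learn. Res.}, 23, 2022.
\bibitem[Chinot et al.(2022)]{CLV} G. Chinot, M. L\"offler and S. van de Geer. On the robustness of minimum norm interpolators and regularized empirical risk minimizers. \emph{Ann. Statist.}, 50, 2022.
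\bibitem[El Karoui(2010)]{EK} N. El Karoui. The spectrum of kernel random matrices. \emph{Ann. Statist.}, 38, 2010.
\bibitem[Haas et al.(2023)]{Haas} M. Haas, D. Holzm\"uller, U. von Luxburg and I. Steinwart. Mind the spikes: benign overfitting of kernels and neural networks in fixed dimension. \emph{NeurIPS}, 2023.
\bibitem[Halder and Michailidis(2022)]{HM} S. Halder and G. Michailidis. Robust estimation of sparse, high dimensional time series with polynomial tails. arXiv:2211.07558, 2022.
\bibitem[Han and Wellner(2019)]{HW} Q. Han and J. Wellner. Convergence rates of least squares regression estimators with heavy-tailed errors. \emph{Ann. Statist.}, 47, 2019.
\bibitem[Kuchibhotla and Patra(2022)]{KP} A. Kuchibhotla and R. Patra. On least squares estimation under heteroscedastic and heavy-tailed errors. \emph{Ann. Statist.}, 50, 2022.
\bibitem[Ledoux and Talagrand(1991)]{LT} M. Ledoux and M. Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.
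\bibitem[Mateos and Giannakis(2012)]{MG} G. Mateos and G. Giannakis. Robust nonparametric regression via sparsity control with application to load curve data cleansing. \emph{IEEE Trans. Signal Process.}, 60, 2012.
\bibitem[Muthukumar et al.(2020)]{MVSS} V. Muthukumar, K. Vodrahalli, V. Subramanian and A. Sahai. Harmless interpolation of noisy data in regression. \emph{IEEE J. Sel. Areas Inf. Theory}, 1, 2020.
\bibitem[Shamir(2022)]{Shamir} O. Shamir. The implicit bias of benign overfitting. \emph{COLT}, 2022.
\bibitem[She(2010)]{She} Y. She. Sparse regression with exact clustering. \emph{Electron. J. Stat.}, 4, 2010.
\bibitem[She and Owen(2011)]{SO} Y. She and A. Owen. Outlier detection using nonconvex penalized regression. \emph{J. Amer. Statist. Assoc.}, 106, 2011.
\bibitem[Stone(1982)]{Stone} C. Stone. Optimal global rates of convergence for nonparametric regression. \emph{Ann. Statist.}, 10, 1982.
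\bibitem[Tropp(2015)]{Tropp} J. Tropp. An introduction to matrix concentration inequalities. \emph{Found. Trends Mach. Learn.}, 8, 2015.
\bibitem[Tsybakov(2009)]{Tsy} A. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.
\bibitem[Vogt(2012)]{Vogt} M. Vogt. Nonparametric regression for locally stationary time series. \emph{Ann. Statist.}, 40, 2012.
\bibitem[Wang et al.(2025)]{Wang} Y. Wang, M. Z. Alaya, S. Bouzebda and X. Liu. Sparsified-learning for high-dimensional heavy-tailed locally stationary time series, concentration and oracle inequalities. arXiv:2504.06477, 2025.
\bibitem[Werner(2026)]{Werner} T. Werner. Double descent for least-squares interpolation on contaminated data: a simulation study. arXiv:2605.21494, 2026.
\bibitem[Yu(1994)]{Yu} B. Yu. Rates of convergence for empirical processes of stationary mixing sequences. \emph{Ann. Probab.}, 22, 1994.
\end{thebibliography}

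\end{document}
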